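# Anchored Subset Scans Approach the Optimal Detection Exponent for Every Attractive Prior

Claude

*Autonomous unpublished manuscript*

Penalized subset scans use prior information about which of $N$ locations an outbreak affects, but their speed relies on treating the locations as independent. We study detection under an arbitrary attractive (log-supermodular) prior, such as a boundary penalty on any graph, or under a mixture of at most $N$ such priors. We introduce the anchored subset scan, which ranks locations by their conditional chance of being affected given at most $d$ anchor locations. The scan is learned from $N^{O(d)}$ labeled outbreaks in $N^{O(d)}$ time, with no other knowledge of the prior. We prove that, given $N^{3/d+o(1)}$ times as much data, its power is at least the power minus the size of any test, up to $o(1)$. This holds for Gaussian and Poisson counts with polynomially comparable baselines, and with relative risks at most $\log N$ in the Poisson case. The main step is a lower bound: for bounded signals from an attractive prior, one moment of order $d+1$ of the overlap between two independent outbreaks limits the power of every test. Without attractiveness, every scan over polynomially many subsets can lose a fixed power of $N$.

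**Key Words:** Detection boundary; Ising model; Scan statistic; Statistical-computational gap; Total positivity.

## 1. INTRODUCTION

A surveillance system must decide whether the counts at $N$ locations are elevated on some unknown subset. Scan statistics do so by maximizing a likelihood ratio over candidate subsets (Kulldorff 1997; Neill 2012). The penalized fast subset scan (PFSS) of Speakman et al. (2016) adds prior information to this search. Each location receives a penalty equal to its prior log-odds of being affected, for instance as a function of its distance from a center. Those authors optimized the penalized score exactly and found gains in power in simulations. They left open the use of penalties that depend on the subset as a whole.

Behind this lies a statistical question: how much of the detection power available under a realistic prior can a fast scan recover? Realistic priors are dependent, since an affected location makes its contacts more likely to be affected. The most powerful test averages the likelihood ratio over all subsets. It requires knowledge of the prior, and even for Ising priors no polynomial-time approximation scheme for this average is known.

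We answer the question, up to an arbitrarily small power of $N$ in sample size, for every attractive prior. No geometry, bound on interaction strength, or decay of correlations is assumed. There are three contributions.

The first is a lower bound (Theorem 1). The classical second moment method rules out detection by bounding an exponential moment of the overlap between two independent outbreaks. We show that for attractive priors a single moment of fixed order is nearly enough.

The second is a scan that nearly attains this bound (Theorem 2). It keeps the design of a center with element-specific weights. The center becomes a tuple of at most $d$ anchors, and the weights are learned from labeled outbreaks. For each fixed $\gamma>0$, this gives a polynomial-time scan that needs at most about $N^\gamma$ times the data of the optimal test.

The third is an example showing that attractiveness cannot be dropped (Theorem 3).

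These results are asymptotic, and the exponents in the running time are large. They concern detection power rather than spatial accuracy.

### 1.1 The Expectation-Based Model

Location $i$ has a known baseline $\mu_i>0$ and a relative risk $q_i\ge1$. In each period its count is $N(q_i\mu_i,\sigma_i^2)$ or $\mathrm{Poisson}(q_i\mu_i)$. In the Poisson case put $\sigma_i^2=\mu_i$. Given the risks, counts are independent across locations and periods. Define
$$c_i=\mu_i/\sigma_i,\qquad \theta_i=(q_i-1)c_i .$$
Under $H_0$, $\theta=0$. Under $H_1$, the signal $\theta$ is drawn once from a prior $\pi$ with finite support in $[0,\infty)^N$, and power is averaged over $\pi$. The usual model takes $q_i=q$ on an affected subset $S$ and $q_i=1$ elsewhere.

In both families the one-period likelihood ratios satisfy
$$E_0[L_\theta L_{\theta'}]=\exp\langle\theta,\theta'\rangle. \tag{1}$$
We call $\langle\theta,\theta'\rangle$ the *overlap* of the two signals.

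Let $\bar x_i$ be the average count over $n$ periods. For a subset $R$ put $C_R=\sum_{i\in R}c_i^2$ and $\hat q=C_R^{-1}\sum_{i\in R}c_i^2\bar x_i/\mu_i$. The expectation-based score $F(R)$ is zero if $\hat q\le1$. Otherwise
$$F(R)=\tfrac12 nC_R(\hat q-1)^2\ \ \text{(Gaussian)},\qquad F(R)=nC_R(\hat q\log\hat q-\hat q+1)\ \ \text{(Poisson)}.$$
Chernoff's bound gives $P_0(F(R)\ge u)\le e^{-u}$.

Throughout, $\ell=\log N$ and $N$ exceeds an absolute constant. The letter $C$ denotes absolute constants, and $o(1)$ terms are bounded in terms of $N$ alone. We write $H$ for entropy and $\mathrm{KL}$ for Kullback–Leibler divergence. Their Bernoulli versions are $h$ and $\mathrm{kl}$.

## 2. ATTRACTIVE PRIORS

**Definition 1.** A prior $\pi$ is *attractive* if
$$\pi(\theta\vee\theta')\,\pi(\theta\wedge\theta')\ge\pi(\theta)\,\pi(\theta')$$
for all $\theta,\theta'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

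This property is also called log-supermodularity or MTP$_2$. It is preserved by taking marginals (Karlin and Rinott 1980). For fixed $q$, it says that the penalty $\log\pi(S)$ is supermodular. An example is
$$\pi(S)\propto\exp\Big(\sum_{i\in S}\Delta_i-\sum_{i\in S,\,j\notin S}J_{ij}\Big),$$
with arbitrary $\Delta_i$ and arbitrary $J_{ij}\ge0$. This covers boundary penalties on any map or contact network. Concave costs for the size of $S$, and costs for each district that $S$ meets, may be added. The soft proximity prior of Speakman et al. (2016), with an unknown center, is a mixture of $N$ attractive priors.

Our lower bound uses only the property (1) of the data.

**Definition 2.** An experiment with likelihood ratios $L_\theta=dP_\theta/dP_0$ has *strength at most $T$* if $E_0[L_\theta L_{\theta'}]\le\exp(T\langle\theta,\theta'\rangle)$ for all signals considered.

We write $P_\nu$ for the law of the data when $\theta\sim\nu$.

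**Theorem 1.** *Let $\pi$ be attractive, let $\nu$ be a probability distribution on $[0,1]^N$ with $\nu\le N^2\pi$, and let $d$ be an integer with $1\le d\le\ell$. Suppose that independent $\theta,\theta'\sim\nu$ satisfy*
$$E\langle\theta,\theta'\rangle^{d+1}\le1 .$$
*Then every experiment of strength at most $N^{-1/d}\exp(-5\sqrt{\ell\log\ell})$ has $\mathrm{KL}(P_\nu\|P_0)\le4/\ell$.*

The proof is in Section 4. The distribution $\nu$ need not itself be attractive. We will take it to be $\pi$ conditioned on the outbreaks that our scan misses.

## 3. ANCHORED SUBSET SCANNING

### 3.1 Learning the Subsets to Scan

For a tuple of anchors $U=(i_1,\dots,i_k)\in[N]^k$, write $\theta^U=\theta_{i_1}\cdots\theta_{i_k}$. The empty tuple has $\theta^U=1$. For a measure $\lambda$ of total mass at most one on $[0,1]^N$, define
$$\rho_U=\sum_\theta\lambda(\theta)\theta^U,\qquad y_U=\rho_U^{-1}\sum_\theta\lambda(\theta)\theta^U\theta,\qquad A_k=\sum_{\theta,\theta'}\lambda(\theta)\lambda(\theta')\langle\theta,\theta'\rangle^k,$$
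with $y_U=0$ if $\rho_U=0$. Expanding the powers gives
$$A_k=\sum_{U\in[N]^k}\rho_U^2,\qquad A_{k+1}=\sum_{U\in[N]^k}\rho_U^2\|y_U\|^2. \tag{2}$$

When $q$ is fixed, $y_{U,i}/c_i$ is proportional to the conditional probability that $i$ is affected, given that all anchors are. Ranking by this quantity is therefore ranking by conditional log-odds. An initial segment of the ranking plays the role of a center together with its nearest neighbors.

**Algorithm 1: Anchored subset scan.** The inputs are $d$, the number of periods $n$, and $M$ labeled signals.

1. Put $z=(\ell^5/n)^{1/2}$. Divide each labeled signal by $z$ and give it mass $1/M$. Discard those outside $[0,1]^N$. Let $\lambda$ always denote the measure of the examples that remain.
2. Start a list $\mathcal R$ with all single locations.
3. While some tuple $U$ of at most $d$ anchors has $\rho_U\ge N^{-d-1}$ and $\|y_U\|\ge1$:
   - rank the locations by decreasing $y_{U,i}/c_i$, and add all $N$ initial segments to $\mathcal R$;
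   - put $w=y_U/\|y_U\|$, and discard every example whose inner product with $w$ is at least $1/2$.
4. On new data, reject $H_0$ if $\max_{R\in\mathcal R}F(R)\ge(d+4)\ell$.

Steps 1–3 are run once. In step 4, each stored ranking is scanned in linear time using running sums.

### 3.2 Detection Power

**Theorem 2.** *Let $\pi$ be a mixture of at most $N$ attractive priors. Assume that $c_i/c_j\le N$ for all $i,j$ and, in the Poisson case, that all $q_i\le\ell$. Let $1\le d\le\ell$ and*
$$n\ge N^{3/d}\exp\big(6\sqrt{\ell\log\ell}\big).$$
*Run Algorithm 1 on $M=N^{4d+8}$ independent draws from $\pi$.*

*(a) The algorithm takes $N^{O(d)}$ arithmetic operations and lists at most $N^{d+3}$ subsets. The scan has size at most $1/N$.*

*(b) With probability at least $1-1/N$ over the labeled signals, every test $\phi$ based on one period satisfies*
$$\text{power of the scan on $n$ periods}\ \ge\ \mathrm{power}(\phi)-\mathrm{size}(\phi)-o(1).$$

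The competing test may know $\pi$ and use unlimited computation. Pooling periods multiplies all $c_i$ by a common factor, so a period may contain any amount of data. Thus, for fixed $\gamma>0$ and $d=\lceil4/\gamma\rceil$, if any test has vanishing errors on $n_0$ periods, a polynomial-time scan has vanishing errors on $n_0\lceil N^\gamma\rceil$ periods.

*Proof of Theorem 2.* If a round of step 3 discards mass $\delta$, then
$$\rho_U\le\rho_U\|y_U\|=\sum_\theta\lambda(\theta)\theta^U\langle w,\theta\rangle\le\rho_U/2+\delta\sqrt N .$$
Hence there are at most $2N^{d+3/2}$ rounds, and $|\mathcal R|\le N^{d+3}$. A union bound gives the size. This proves (a).

Let $\mathcal G$ be the set of $\theta\in[0,z]^N$ with $\langle w,\theta\rangle<z/2$ for every $w$ used in step 3. We show that the scan detects every signal outside $\mathcal G$, and that the part of the prior inside $\mathcal G$ is undetectable from one period.

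*The overlap on $\mathcal G$.* When step 3 ends, (2) gives $A_{k+1}\le A_k+N^{k+1}N^{-2d-2}$ for $k\le d$. Since $A_0\le1$, we have $A_{d+1}\le2$.

Intersections of $2N^{d+3/2}$ half-spaces have VC dimension at most $N^{d+4}$ (Blumer et al. 1989). For a fixed function $g$ with values in $[0,1]$ and a class of VC dimension $v$, the largest error of an empirical mean of $g1_{\mathcal G}$ has expectation at most $C\sqrt{v/M}$. By bounded differences, it exceeds this by $\sqrt{u/M}$ with probability at most $e^{-2u}$. Take $u=(d+2)\ell$ and a union bound over $U\in[N]^{d+1}$. With probability at least $1-1/N$, each $\rho_U$ is then within $N^{-d-1}/2$ of its population value. By (2),
$$\sum_{\theta,\theta'\in\mathcal G}\pi(\theta)\pi(\theta')\langle\theta,\theta'\rangle^{d+1}\le3z^{2d+2}. \tag{3}$$

*Signals in $\mathcal G$.* Write $\pi=\sum_j\alpha_j\pi_j$ with each $\pi_j$ attractive. Components with $\alpha_j\pi_j(\mathcal G)<1/(N\ell)$ put total mass at most $1/\ell$ on $\mathcal G$.

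For any other component, $\nu=\pi_j(\cdot\mid\mathcal G)$ satisfies $\nu\le N^2\pi_j$. By (3), its overlap moment of order $d+1$ is at most $\kappa^{d+1}$, where $\kappa=2\ell N^{2/d}z^2$. Divide all signals by $\sqrt\kappa$. Then $\nu$ is supported on $[0,1]^N$, and one period has strength
$$\kappa=2\ell^6N^{2/d}/n\le N^{-1/d}\exp(-5\sqrt{\ell\log\ell}).$$
Theorem 1 and Pinsker's inequality now give
$$\mathrm{power}(\phi)\le\pi(\mathcal G^c)+\mathrm{size}(\phi)+o(1). \tag{4}$$

*Signals outside $\mathcal G$.* Fix $\theta\notin\mathcal G$ and put $\zeta=\max_{R\in\mathcal R}C_R^{-1/2}\sum_{i\in R}c_i\theta_i$. If some $\theta_i>z$, then $\zeta>z$.

Otherwise $\langle w,\theta\rangle\ge z/2$ for some $w$ from step 3. Number the locations by decreasing $w_i/c_i$, and put $C_j=\sum_{i\le j}c_i^2$. Summation by parts and the Cauchy–Schwarz inequality give
$$\langle w,\theta\rangle\le\zeta\sum_j\frac{w_j}{c_j}\big(\sqrt{C_j}-\sqrt{C_{j-1}}\big)\le\zeta\Big(\sum_j\frac{c_j^2}{C_j}\Big)^{1/2}\le\zeta\sqrt{1+3\ell}.$$
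In both cases $n\zeta^2\ge\ell^4/16$.

For a subset $R$ attaining $\zeta$, the estimate $\hat q$ has mean $1+\zeta/\sqrt{C_R}$ and variance at most $\ell/(nC_R)$. By Chebyshev's inequality, $\hat q-1\ge\zeta/(2\sqrt{C_R})$ with probability $1-o(1)$. On this event
$$F(R)\ge n\zeta^2/(8\ell)\ge(d+4)\ell .$$
In the Poisson case we used $(1+x)\log(1+x)-x\ge x^2/(2+2x)$ and $q_i\le\ell$. The scan therefore has power at least $\pi(\mathcal G^c)-o(1)$. Together with (4), this proves (b). ∎

## 4. FROM SMALL OVERLAPS TO UNDETECTABILITY

Let $\pi$, $\nu$ and $d$ be as in Theorem 1. Given a partition of the support of $\nu$, let $a$ be the cell containing $\theta\sim\nu$, and let $\bar\theta^a=E[\theta\mid a]$. Define
$$G(T)=\max_{\text{partitions}}\big\{T\,E\|\bar\theta^a\|^2-H(a)\big\}.$$
Thus $G(T)$ is large when a short description of the outbreak predicts a strong signal. It is nondecreasing, and $0\le G(T)\le TN$.

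The first lemma says that detection requires such a description. It does not use attractiveness, and is proved in the Appendix.

**Lemma 1.** *If $2\ell T\le1$, every experiment of strength at most $T$ has $\mathrm{KL}(P_\nu\|P_0)\le G(2\ell T)+3\ell$.*

The second lemma says that any useful description forces a much more useful one.

**Lemma 2.** *Let $T_0=\ell^{-8}N^{-1/d}$. If $T\le T_0$ and $G(T)\ge\ell$, then*
$$G(\ell^8T)\ge(T_0/T)\,G(T).$$

*Proof of Theorem 1.* Put $k=\lceil\frac12\sqrt{\ell/\log\ell}\rceil$ and $T_1=T_0\ell^{-8k}$. If $G(T_1)\ge\ell$, then $k$ applications of Lemma 2 give $G(T_0)\ge\ell^{4k^2}\ge N$. This contradicts $G(T_0)\le T_0N$. Hence $G(T_1)<\ell$, and
$$T_1\ge N^{-1/d}\ell^{-16}\exp(-4\sqrt{\ell\log\ell}).$$

Repeat the given experiment $\lceil\ell^2\rceil$ times, independently given $\theta$. The result has strength at most $T_1/(2\ell)$, so by Lemma 1 its divergence is at most $4\ell$. Divergence from a product measure is at least the sum of the marginal divergences. A single repetition therefore has divergence at most $4/\ell$. ∎

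The idea behind Lemma 2 is to simulate outbreaks from many independent cells using common random numbers. Attractiveness forces the intersection of one outbreak with the union of the others to remain plausible under the prior. Because overlaps are small, this intersection is made of many small random pieces and has high entropy. That entropy implies further detectable structure.

*Proof of Lemma 2.* Fix a partition attaining $G(T)$, and put $\mathcal E=E\|\bar\theta^a\|^2$. Then $T\mathcal E\ge G(T)\ge\ell$, $H(a)\le T\mathcal E$ and $\mathcal E\ge\ell^9$. Also
$$K:=E\,\mathrm{KL}\big(\nu(\cdot\mid a)\,\|\,\pi\big)\le H(a)+2\ell\le3T\mathcal E. \tag{5}$$

**Step 1: Selecting a signal level.** For dyadic $\tau\le1/8$, let $B_a=\{i:4\tau<\bar\theta_i^a\le8\tau\}$ and $\beta_i=P(i\in B_a)$. Entries $\bar\theta^a_i\le1/N$ contribute at most $1$ to $\mathcal E$. At each level $\tau$, so do the locations with $\beta_i\le1/N$.

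Choosing among $O(\ell)$ levels and $O(\ell)$ dyadic ranges of $\beta_i$, we obtain $\tau$, $\beta$ and a set of locations $V$ with
$$\beta/2<\beta_i\le\beta\ \text{ on }V,\qquad \tau^2\beta|V|\ge\mathcal E/(C\ell^2). \tag{6}$$
Replace $B_a$ by $B_a\cap V$. From now on $i$ ranges over $V$, in a fixed order.

**Step 2: An auxiliary experiment.** Put $t=\ell^6T\tau$. Given $\theta$, let the $Y_i$ be independent Bernoulli variables with means $t(\tau+\min(\theta_i,1))$. For signals in $[0,1]^N$,
$$E_0[L_\theta L_{\theta'}]=\prod_i\Big(1+\frac{t\theta_i\theta_i'}{\tau(1-t\tau)}\Big),$$
so this experiment has strength at most $2\ell^6T$.

Let $p$ be the law of $Y$ when $\theta\sim\pi$. It has full support. The joint law of $(\theta,Y)$ is attractive, and hence so is $p$. Write
$$p(Y_i=1\mid Y_{<i}=y_{<i})=t(\tau+\varphi_i(y)).$$

Let the $\omega_i$ be independent and uniform on $[0,1]$. A *profile* is a random vector $u\in[0,1]^V$ in which $u_i$ is a function of $\omega_{<i}$. It generates $Y_i^u=1\{\omega_i\le t(\tau+u_i)\}$. Define its cost by
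$$J(u)=\sum_iE\,\mathrm{kl}\big(t(\tau+u_i),\,t(\tau+\varphi_i(Y^u))\big)=-E\log p(Y^u)-\sum_iE\,h\big(t(\tau+u_i)\big).$$
The first form shows that $J\ge0$. We have $Y^{u\vee u'}=Y^u\vee Y^{u'}$, and likewise for $\wedge$. The second form and the attractiveness of $p$ therefore give
$$J(u\vee u')+J(u\wedge u')\le J(u)+J(u'). \tag{7}$$

For each cell $a$, define a profile recursively by
$$m_i^a=E_\nu[\theta_i\mid a,\ Y_{<i}=Y_{<i}^{m^a}].$$
Then $Y^{m^a}$ has the law of $Y$ given $a$, and $E_\omega m_i^a=\bar\theta_i^a$. By the chain rule, $J(m^a)$ is the divergence of that law from $p$. Data processing gives $E_aJ(m^a)\le K$.

Below, $a,b,b_1,b_2,\dots$ are independent random cells, independent of $\omega$.

**Step 3: Selecting a coverage probability.** Put $r_i(v)=P_b(m_i^b\ge v)$. This depends on $\omega_{<i}$ and is nonincreasing in $v$. Divide its values into $O(\ell)$ classes: $(1/4,1]$; the intervals $(\varepsilon/2,\varepsilon]$ for dyadic $\varepsilon\in[1/N,1/4]$; and a last class contained in $[0,1/N]$.

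For each $i\in B_a$ with $m_i^a\ge2\tau$, these classes cut $[m_i^a/2,m_i^a]$ into subintervals. Let $I_i$ be the longest, with ties broken by a fixed rule. Then
$$I_i\subseteq[\tau,m_i^a],\qquad |I_i|\ge m_i^a/(C\ell). \tag{8}$$
For $i\in B_a$ we have $E_\omega[m_i^a1\{m_i^a\ge2\tau\}]\ge2\tau$. So the expected total length of these intervals is at least $\tau\beta|V|/(C\ell)$. By (6), this is at least $\ell^6/(C\tau)$.

The two extreme classes contribute little. Since $E\theta_i\ge4\tau\beta_i$, the first contributes at most
$$4\sum_i\beta_iE\!\int_0^1 r_i(v)\,dv=4\sum_i\beta_iE\theta_i\le E\langle\theta,\theta'\rangle/\tau\le1/\tau .$$
Averaging over $a$ shows that the last contributes at most $\sum_iE\int_0^1 r_i1\{r_i\le1/N\}\,dv\le1$.

Hence we can choose one class $(\varepsilon/2,\varepsilon]$ and keep only its intervals, so that their total length $W=W(a,\omega)$ satisfies
$$\bar W:=EW\ge\frac{\tau\beta|V|}{C\ell^2}\ge\frac{\mathcal E}{C\tau\ell^4}. \tag{9}$$

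**Step 4: A plausible intersection.** Let $u^j=m^{b_1}\vee\dots\vee m^{b_j}$. Apply (7) to $u^j$ and $m^{b_{j+1}}$, take expectations, and sum over $1\le j<2/\varepsilon$. The costs of the unions telescope, leaving
$$\sum_{1\le j<2/\varepsilon}E\,J(m^a\wedge u^j)\le2K/\varepsilon .$$
We can therefore fix $j\in[1/\varepsilon,2/\varepsilon)$ such that $f=m^a\wedge u^j$ has $EJ(f)\le2K$. Note that $j\le2N$.

For $y\in\{0,1\}^V$ and each kept interval, let
$$Z_i(y)=\big|\{v\in I_i:\ 1\{v\le u_i^j\}\ne1\{v\le\varphi_i(y)\}\}\big|,\qquad Z(y)=\sum_iZ_i(y).$$
Every $v$ counted here lies between $f_i$ and $\varphi_i(y)$, and is at most $m_i^a$. Using $\mathrm{kl}(x,x')\ge(\sqrt x-\sqrt{x'})^2$ and (8), we get
$$\mathrm{kl}\big(t(\tau+f_i),t(\tau+\varphi_i(y))\big)\ge\frac{tZ_i(y)^2}{4(\tau+m_i^a)}\ge\frac{tZ_i(y)^2}{C\ell|I_i|}.$$
Take $y=Y^f$. The Cauchy–Schwarz inequality gives $2K\ge t\,(EZ(Y^f))^2/(C\ell\bar W)$. By (5), (9) and the choice of $t$,
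$$EZ(Y^f)\le C\ell^{-1/2}\,\bar W. \tag{10}$$
In words, $Y^f$ accurately predicts which parts of the intervals the union covers.

**Step 5: The intersection has high entropy.** Let $W_b=\sum_i|\{v\in I_i:v\le m_i^b\}|$ be the length covered by a single cell $b$. Clearly $W_b\le\sum_{i\in B_a}m_i^b$.

For nonnegative $\xi_i$, a filtration $\mathcal F_i$ and $k\ge1$, the dual Doob inequality states that
$$\Big\|\sum_iE[\xi_i\mid\mathcal F_i]\Big\|_{L^k}\le k\Big\|\sum_i\xi_i\Big\|_{L^k}$$
(Garsia 1973). Apply it with $\xi_i=\theta'_i1\{i\in B_a\}$ and $\mathcal F_i=\sigma(a,b,Y'_{<i})$. Here $\theta'\sim\nu$ is independent of $a$, its cell is $b$, and $Y'$ is its auxiliary observation. We have $\sum_i\xi_i\le\langle\bar\theta^a,\theta'\rangle/\tau$. Jensen's inequality and the moment assumption therefore give $\|W_b\|_{L^{d+1}}\le(d+1)/\tau$.

Put $\Lambda=(d+1)N^{1/d}/\tau$. Define $\tilde Z(y)$ like $Z(y)$, but omit from the union every $b_k$ with $W_{b_k}>\Lambda$. Then, by (9),
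$$E\max_y|Z(y)-\tilde Z(y)|\le j\,E[W_b^{d+1}]/\Lambda^d\le2(d+1)/\tau=o(\bar W). \tag{11}$$

Now fix $(a,\omega)$, and let $E'$ denote expectation over $b_1,\dots,b_j$. A point $v$ of a kept interval is left uncovered by $u^j$ with probability $(1-r_i(v))^j$. This lies between $(3/4)^8>1/10$ and $e^{-1/2}$. Hence
$$E'Z(y)\ge W/10\quad\text{for every fixed }y. \tag{12}$$

Removing $b_k$ changes $\tilde Z(y)$ by at most $W_{b_k}1\{W_{b_k}\le\Lambda\}$, and $E'W_{b_k}\le\varepsilon W$. So the martingale obtained by revealing $b_1,\dots,b_j$ has increments bounded by $2\Lambda$. Each has conditional variance at most $\Lambda\varepsilon W$.

Put $\eta=1/(100\Lambda)$ and $D(y)=E'\tilde Z(y)-\tilde Z(y)$. Since $e^x\le1+x+x^2$ for $x\le1$, and $j\varepsilon\le2$,
$$\log E'e^{\eta D(y)}\le2\eta^2\Lambda W .$$
Let $Q$ be the law of $Y^f$ given $(a,\omega)$. Jensen's inequality gives
$$\eta E'D(Y^f)-H(Q)=E'\log\big(Q(Y^f)e^{\eta D(Y^f)}\big)\le\log\sum_yQ(y)E'e^{\eta D(y)}\le2\eta^2\Lambda W .$$
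Average over $(a,\omega)$ and use (11) and (12):
$$EZ(Y^f)\ge\big(\tfrac1{10}-\tfrac1{50}-o(1)\big)\bar W-100\Lambda\,H(Y^f\mid a,\omega).$$
Comparing with (10), and using (9) and $d\le\ell$, we conclude that
$$H(Y^f\mid a,\omega)\ge\frac{\bar W}{C\Lambda}\ge\frac{\mathcal E}{C\ell^5N^{1/d}}. \tag{13}$$

**Step 6: High entropy forces $G$ to grow.** Put $v_i=\omega_i/t-\tau$. Given $(a,\omega)$, the bit $Y_i^f$ is determined unless $0<v_i\le m_i^a$. In that case it is zero with probability $(1-r_i(v_i))^j$. Integrating over $\omega_i$ gives
$$H(Y^f\mid a,\omega)\le t\sum_iE\int_0^{m_i^a}h\big((1-r_i(v))^j\big)\,dv .$$

Let $s=\sum_iE(m_i^a-\tau)_+$. The range $v>\tau$ contributes at most $ts$. On the range $v\le\tau$, averaging over $a$ replaces $1\{v\le m_i^a\}$ by $r_i(v)$. Since $h(x)\le2\sqrt x$, we have $r\,h((1-r)^j)\le C/j\le C\varepsilon$. This range therefore contributes at most $Ct\tau\varepsilon|V|$.

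To compare this with $s$, let $g_i=E|\{v\ge\tau:r_i(v)>\varepsilon/2\}|$. As $a$ is independent of $\omega$, we have $\bar W\le\beta\sum_ig_i$. By (9),
$$s=\sum_iE\int_\tau^1r_i(v)\,dv\ge\frac\varepsilon2\sum_ig_i\ge\frac{\tau\varepsilon|V|}{C\ell^2}.$$
It follows that
$$H(Y^f\mid a,\omega)\le C\ell^2\,ts. \tag{14}$$

For $m\ge\tau$ we have $\mathrm{kl}(t(\tau+m),t\tau)\ge tm/6$. Apply the chain rule and Lemma 1 to the auxiliary experiment:
$$ts/6\le E_a\mathrm{KL}(P_{Y\mid a}\|P_0)\le H(a)+\mathrm{KL}(P_\nu\|P_0)\le4T\mathcal E+G(\ell^8T).$$
Combining this with (13) and (14) gives
$$\ell\,T_0\mathcal E/C\le4T\mathcal E+G(\ell^8T).$$
Since $T\le T_0$ and $N$ is large, $G(\ell^8T)\ge T_0\mathcal E\ge(T_0/T)G(T)$. ∎

## 5. A PRIOR THAT IS NOT ATTRACTIVE

Attractiveness entered the proof only through (7). The submatrix model (Butucea and Ingster 2013) shows that some such assumption is necessary.

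Take Gaussian counts with $\mu_i=\sigma_i=1$ on a $\sqrt N\times\sqrt N$ array. Let $S$ be the intersection of $r=\lfloor N^{1/8}\rfloor$ uniformly chosen rows with $r$ uniformly chosen columns. Let $\theta=\delta1_S$, where $\delta^2=10\ell/r$.

**Theorem 3.** *For this prior, some test has vanishing errors on one period. On $n\le N^{1/9}$ periods, every scan of a fixed list of at most $\exp(\ell^3)$ subsets, with any penalties and any threshold, has power at most its size plus $o(1)$.*

*Proof of Theorem 3.* There are at most $N^r$ submatrices, and the standardized sum over $S$ has mean $\sqrt{10r\ell}$. Rejecting when some standardized submatrix sum exceeds $\sqrt{4r\ell}$ gives vanishing errors.

The number of rows shared by two independent outbreaks has factorial moments at most $1$, because $r^2\le\sqrt N$. Its $k$th moment is therefore at most $k^k$, and the same holds for columns. For any unit vector $w\ge0$, the Cauchy–Schwarz inequality gives
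$$E\langle w,\theta\rangle^k\le\big(E\langle\theta,\theta'\rangle^k\big)^{1/2}\le(\delta k)^k .$$
Take $k=\lceil2\ell^3\rceil$. By Markov's inequality, with probability $1-o(1)$ the outbreak shifts every listed standardized sum by at most $x=e\sqrt n\,\delta k=o(\ell^{-2})$.

The scan accepts on an intersection of at most $\exp(\ell^3)$ half-spaces. Nazarov's inequality states that moving each of $m$ faces by at most $x$ changes the standard Gaussian measure by at most $x(\sqrt{2\log m}+2)$ (Chernozhukov, Chetverikov, and Kato 2017). Here that change is $o(1)$. ∎

## 6. RELATED WORK

Optimality results for scans have mostly concerned specified classes of subsets. Chan and Walther (2013) compared penalized scans with average likelihood ratios for intervals. Arias-Castro, Candès, and Durand (2011) treated several geometric classes of clusters, and Sharpnack, Krishnamurthy, and Singh (2013) gave an efficient test for subsets with a small graph cut. Those are minimax results. Theorem 2 instead competes with the best test for each individual prior, at a larger loss in sample size.

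Lower bounds through the exponential moment of the overlap were developed for combinatorial classes by Arias-Castro et al. (2008) and Addario-Berry et al. (2010). Abdalla, Paouris, and Vershynin (2026) studied geometric conditions for sharp bounds on Gaussian mean shifts.

In the Gaussian model, $A_k/k!$ is the squared norm of the degree-$k$ part of the likelihood ratio. Small low-order moments are commonly used as evidence against efficient tests (Kunisky, Wein, and Bandeira 2019; Choi, Patil, and Rinaldo 2026). Theorem 1 shows that for attractive priors they rule out all tests, up to the stated loss. For submatrices, by contrast, efficient tests fall short under the planted clique hypothesis (Ma and Wu 2015).

For Ising priors, the optimal statistic is a ratio of ferromagnetic partition functions with mixed fields. Approximating such partition functions is equivalent to the counting problem #BIS (Goldberg and Jerrum 2007). Liu and Yin (2026) gave an algorithm for #BIS with running time $\exp(\tilde O(N^{1/3}))$. Our method does not approximate the likelihood ratio.

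Several tools are borrowed. Reweighting by a few coordinates, as in (2), is used by Barak, Kelner, and Steurer (2014) to optimize polynomials with nonnegative coefficients. The sequential coupling behind (7) underlies entropic proofs of the four functions theorem (Gozlan et al. 2021). The entropy bound for an adaptively chosen statistic in Step 5 is of the type studied by Russo and Zou (2016). To our knowledge, the intersection argument and the growth inequality of Lemma 2 are new.

## 7. CONCLUSIONS

Under the conditions of Theorem 2, attractive priors leave no polynomial gap between the data needed by the best test and the data needed by efficient scans. Element-specific rankings, conditioned on a constant number of anchors, recover the optimal sample size up to any fixed power $N^\gamma$. They can be learned without specifying or fitting the prior.

We have not shown that the remaining loss is necessary. With $d=\lfloor\log N\rfloor$ it falls to $\exp(O(\sqrt{\log N\log\log N}))$, but the running time becomes quasi-polynomial. Whether a list of fixed polynomial size achieves a polylogarithmic loss remains open, as does the corresponding question for spatial accuracy.

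## APPENDIX: BOUNDING THE DIVERGENCE BY $G$

*Proof of Lemma 1.* Put $T'=2\ell T\le1$. Give each nonempty subset $B$ of the support of $\nu$ the score
$$T'\|E[\theta\mid B]\|^2+\log\nu(B).$$
Repeatedly remove a subset of highest score from what remains, as long as that score is nonnegative. The successive scores are nonincreasing and at most $N$.

Label each removed cell by its score rounded up to an integer $g$, and label the final remainder by $g=0$. In the objective defining $G(T')$, the remainder contributes at least $-1$. Hence $Eg\le G(T')+2$.

Let $\Theta_g$ be the set of signals with label $g$. By the greedy choice, every nonempty $B\subseteq\Theta_g$ satisfies
$$T'\|E[\theta\mid B]\|^2\le g+\log(1/\nu(B)). \tag{A.1}$$

Define $\rho_U$, $y_U$ and $A_k$ for the restriction of $\nu$ to $\Theta_g$. With $B_v=\{\theta\in\Theta_g:\theta^U>v\}$,
$$\rho_U=\int_0^1\nu(B_v)\,dv,\qquad\rho_Uy_U=\int_0^1\nu(B_v)E[\theta\mid B_v]\,dv .$$
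The Cauchy–Schwarz inequality, (A.1) and the concavity of $x\log(1/x)$ give
$$T'\rho_U^2\|y_U\|^2\le\rho_U^2\big(g+\log(1/\rho_U)\big).$$

Sum over $U\in[N]^k$. If $\rho_U\ge N^{-k}$, the logarithm is at most $k\ell$. Otherwise $\rho_U^2\log(1/\rho_U)\le N^{-k}$. By (2),
$$T'A_{k+1}\le(g+k\ell)A_k+1 .$$
Induction gives $A_k\le(T')^{-k}\prod_{j=1}^k(g+j\ell)$. Therefore
$$\sum_{k\ge0}\frac{T^kA_k}{k!}\le\sum_{k\ge0}\frac{2^{-k}}{k!}\prod_{j=1}^k\Big(\frac g\ell+j\Big)=2^{1+g/\ell}\le e^{1+g}.$$

The likelihood ratio for the prior $\nu(\cdot\mid\Theta_g)$ thus has second moment at most $e^{1+g}/\nu(\Theta_g)^2$. Divergence is at most the logarithm of this second moment, and it is convex in the prior. Hence
$$\mathrm{KL}(P_\nu\|P_0)\le1+Eg+2H(g)\le G(T')+3+2\log(N+1)\le G(T')+3\ell .\qquad∎$$

## REFERENCES

Abdalla, P., Paouris, G., and Vershynin, R. (2026), "On the Geometry of Gaussian Mean Shift Detection," arXiv:2611.14264.

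Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010), "On Combinatorial Testing Problems," *The Annals of Statistics*, 38, 3063–3092.

Arias-Castro, E., Candès, E. J., and Durand, A. (2011), "Detection of an Anomalous Cluster in a Network," *The Annals of Statistics*, 39, 278–304.

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008), "Searching for a Trail of Evidence in a Maze," *The Annals of Statistics*, 36, 1726–1757.

Barak, B., Kelner, J. A., and Steurer, D. (2014), "Rounding Sum-of-Squares Relaxations," in *Proceedings of the 46th ACM Symposium on Theory of Computing*.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989), "Learnability and the Vapnik–Chervonenkis Dimension," *Journal of the ACM*, 36, 929–965.

Butucea, C., and Ingster, Y. I. (2013), "Detection of a Sparse Submatrix of a High-Dimensional Noisy Matrix," *Bernoulli*, 19, 2652–2688.

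Chan, H. P., and Walther, G. (2013), "Detection With the Scan and the Average Likelihood Ratio," *Statistica Sinica*, 23, 409–428.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017), "Detailed Proof of Nazarov's Inequality," arXiv:1711.10696.

Choi, I., Patil, P., and Rinaldo, A. (2026), "On Statistical-Computational Gaps in Graph Combinatorial Testing Problems," arXiv:2610.41995.

Garsia, A. M. (1973), "On a Convex Function Inequality for Martingales," *The Annals of Probability*, 1, 171–174.

Goldberg, L. A., and Jerrum, M. (2007), "The Complexity of Ferromagnetic Ising With Local Fields," *Combinatorics, Probability and Computing*, 16, 43–61.

Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. (2021), "Transport Proofs of Some Discrete Variants of the Prékopa–Leindler Inequality," *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, 22, 1207–1232.

Karlin, S., and Rinott, Y. (1980), "Classes of Orderings of Measures and Related Correlation Inequalities. I. Multivariate Totally Positive Distributions," *Journal of Multivariate Analysis*, 10, 467–498.

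Kulldorff, M. (1997), "A Spatial Scan Statistic," *Communications in Statistics: Theory and Methods*, 26, 1481–1496.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019), "Notes on Computational Hardness of Hypothesis Testing: Predictions Using the Low-Degree Likelihood Ratio," arXiv:1907.11636.

Liu, J., and Yin, Y. (2026), "Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ Time," arXiv:2611.06657.

Ma, Z., and Wu, Y. (2015), "Computational Barriers in Minimax Submatrix Detection," *The Annals of Statistics*, 43, 1089–1116.

Neill, D. B. (2012), "Fast Subset Scan for Spatial Pattern Detection," *Journal of the Royal Statistical Society*, Series B, 74, 337–360.

Russo, D., and Zou, J. (2016), "Controlling Bias in Adaptive Data Analysis Using Information Theory," in *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.

Sharpnack, J., Krishnamurthy, A., and Singh, A. (2013), "Near-Optimal Anomaly Detection in Graphs Using Lovász Extended Scan Statistic," in *Advances in Neural Information Processing Systems*, 26.

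Speakman, S., Somanchi, S., McFowland, E., III, and Neill, D. B. (2016), "Penalized Fast Subset Scanning," *Journal of Computational and Graphical Statistics*, 25, 382–404.
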